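# A Quadratic Limit for Min-Degree Interpolators and Its Implications for Length Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025a) describe the inductive bias of several architectures as min-degree interpolation with respect to a linearly independent set. They propose achieving Low-Dimension-to-High-Dimension (LDHD) generalization by designing this set to suit the task. We determine how far this proposal can go on finite-state tasks in which the roles of the input symbols must be learned. Over a large alphabet, the best linearly independent set needs training scale $O(1)$, $\tilde\Theta(\sqrt N)$ or $\Theta(N)$ to reach scale $N$, and the transition semigroup of the task decides which. Addition needs $\Theta(\sqrt N)$ and parity needs exactly $N$, although both are identifiable at scale two. Our main construction attains the quadratic limit, up to logarithmic factors, without knowledge of the task: one linearly independent set serves all counter-free automata with $k$ states. It rests on an algebraic theorem. A single noncommutative polynomial of degree $\tilde O_k(\sqrt N)$ approximates every product of $N$ transition matrices that generate an aperiodic monoid.

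## 1. Introduction

A model trained on small instances of a reasoning problem needs an inductive bias to solve large ones. Chen et al. (2025a) formalize this as LDHD generalization from a latent space of scale $N_0$ to one of scale $N$. Their results on random features with projection, and on position-only linear attention with absolute or relative position embeddings, share one form. Training selects the min-degree interpolator with respect to a linearly independent set $\mathcal B$ that the architecture determines. They conclude that one should design the architecture so that the concept class has low degree under $\mathcal B$.

We ask what this principle achieves if *every* set $\mathcal B$ is available. A single known concept can simply be placed in $\mathcal B$, so something must be left to learn. We leave the role of each input symbol unknown, as it is for a model with untrained token embeddings.

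**Example 1.** Consider three tasks on strings.

- *Keyword:* does the string contain a symbol from an unknown set $V$?
- *Addition:* does the sum of two base-$B$ numbers carry out of the top position, when the digits have unknown names?
- *Parity:* is the number of occurrences of symbols from an unknown set $V$ odd?

Each concept is computed by a two-state automaton and is determined within its class by the labels of strings of length at most two. Nevertheless, for large alphabets, the best min-degree interpolator reaches scale $\Theta(N_0^2)$ on the first two tasks. On the third it cannot reach $N_0+1$.

### 1.1 Our Main Works

**A Quadratic Barrier for Every Linearly Independent Set.** Min-degree interpolation is linear in the training labels. Theorem 1 shows that no linear learner extrapolates the keyword task beyond scale $O(N_0^2)$, even on average over uniformly random test strings. Moreover, extrapolating by a factor $\rho$ amplifies label perturbations by $e^{\Omega(\rho)}$.

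**One Set That Reaches the Barrier for All Counter-Free Tasks.** Theorem 2 is our main result. It expresses the label of any string of length $N$, up to a small error, as a linear combination of labels of strings of length $\tilde O_k(\sqrt N)$. The same coefficients work for every counter-free automaton with $k$ states, and the length bound is independent of the alphabet.

**A Classification of Finite-State Tasks.** Theorem 3 shows that the optimal training scale is always constant, about $\sqrt N$, or linear. Theorem 4 gives the exact order for addition in every base, with an explicit formula.

Section 3 defines the setting, Section 4 states the results, and Section 5 discusses chain-of-thought and position embeddings. Appendix A lists the published results we use, and Appendix B contains the proofs.

### 1.2 Notations

The alphabet $\Sigma$ has $m$ symbols, and $\mathcal X_n$ is the set of strings of length at most $n$. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Matrices carry the operator norm. A tilde hides powers of $\log N$.

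A *noncommutative polynomial* is a linear combination of words in variables $X_1,X_2,\dots$, including the empty word. Its *degree* is the largest length of one of its words. Its *width* is the largest number of distinct variables in one of its words.

## 2. Related Work

**Length generalization and inductive bias.** Abbe et al. (2023) identify the min-degree bias for the Fourier basis, and Chen et al. (2025a) extend the notion to other sets. Chen et al. (2025b) study which tasks can be extrapolated by choosing a position embedding. For unrestricted learners, scale $2k-2$ identifies a $k$-state automaton (Moore, 1956; Chen et al., 2025c). Huang et al. (2025) and Yang et al. (2026) study identification for classes related to Transformers. We instead optimize over all learners that are linear in the labels. For them, identifiability does not determine the training scale.

**Approximate inclusion–exclusion and approximate degree.** Linial and Nisan (1990) show that the probability of a union of $N$ events is approximately determined by intersections of about $\sqrt N$ events, and not by smaller ones. This is essentially the worst-case version of our keyword task. Sherstov (2009) treats other symmetric functions. Our lower bounds use the same polynomial method, and the stability bound is an instance of the degree–weight tradeoff for OR (Servedio et al., 2012; Huang and Viola, 2022).

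The closest work is the trichotomy of Aaronson, Grier and Schaeffer (2019) for the quantum query complexity and approximate degree of regular languages. Lee and Santha (2026) study its dependence on the monoid. Our three algebraic classes are those of Aaronson et al., and we use their upper bound as an input. Their polynomials may multiply arbitrary properties of individual symbols, whereas a linear learner can only combine labels of whole strings. The new content of Theorem 2 is that this weaker access suffices, even when the automaton is unknown.

## 3. LDHD Generalization by Linear Learners

A concept is a function $c:\Sigma^*\to\{0,1\}$. As in the analysis of Chen et al. (2025a), the learner receives all labels on $\mathcal X_{N_0}$ and is tested on $\mathcal X_N$. Padding strings with a blank symbol identifies these sets with nested latent spaces.

**Definition 1 (Min-Degree Interpolator; Chen et al., 2025a).** Let $\mathcal B$ be a linearly independent set of real functions on $\mathcal X_N$, each with a degree. We allow the degrees to be arbitrary integers. The *degree profile* of $\sum_b\theta_b b$ lists the sums $\sum_{\deg b=\ell}\theta_b^2$ in decreasing order of $\ell$. The *min-degree interpolator* is the function in $\operatorname{span}\mathcal B$ that fits the training labels and has the lexicographically least profile.

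**Definition 2 (Linear Learner and Training Scale).** A *linear learner of scale $N_0$* predicts
$$\hat c(x)=a_0(x)+\sum_{u\in\mathcal X_{N_0}}a(x,u)\,c(u),$$
with coefficients independent of $c$. The *training scale* $\Lambda_\epsilon(\mathcal C,N)$ is the least $N_0$ for which some linear learner has $|\hat c(x)-c(x)|\le\epsilon$ for all $c\in\mathcal C$ and $x\in\mathcal X_N$. We write $\Lambda=\Lambda_{1/3}$.

**Lemma 1.** *For every $\mathcal B$, min-degree interpolation agrees with a linear learner wherever it is defined. Conversely, for every linear learner with $a_0=0$, there is a set $\mathcal B$ whose min-degree interpolator always exists and agrees with the learner outside $\mathcal X_{N_0}$.*

All our constructions have $a_0=0$, so both our upper and lower bounds apply to the best choice of $\mathcal B$. The lower bounds also cover kernel ridge regression. They cover (S)GD on the squared loss for any model that is linear in its parameters, provided the schedule is fixed in advance.

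**Definition 3 (Finite-State Classes).** A *transition matrix* is a $0/1$ matrix with exactly one $1$ in each row. A $k$-state automaton assigns a $k\times k$ transition matrix $A_\sigma$ to each symbol and computes
$$c(x)=e_1^\top A_{x_1}\cdots A_{x_n}f,\qquad f\in\{0,1\}^k.$$
A finite semigroup is *aperiodic* if each element $s$ has $s^j=s^{j+1}$ for some $j$. An automaton is *counter-free* if its matrices generate an aperiodic monoid.

The class $\mathcal{CF}_k$ consists of the concepts computed by counter-free automata with $k$ states. For a regular language $L\subseteq\Gamma^*$, let
$$\mathcal C_L=\bigl\{x\mapsto \mathbf 1[h(x_1)\cdots h(x_n)\in L]\ :\ h:\Sigma\to\Gamma\bigr\}.$$

For $\mathcal C_L$, the designer knows the algorithm and only the roles $h$ are unknown. For $\mathcal{CF}_k$, the algorithm is unknown too.

## 4. Main Results

### 4.1 The Quadratic Barrier

For $V\subseteq\Sigma$, let $c_V(x)=1$ if $x$ contains a symbol of $V$, and $c_V(x)=0$ otherwise.

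**Theorem 1.** *Let $n\ge3$. Let $\mathcal D$ be a distribution on $\mathcal X_N$ under which a string has at least $n$ distinct symbols with probability at least $0.99$. Suppose a linear learner of scale $N_0$ satisfies*
$$\mathbb E_{x\sim\mathcal D}\,|\hat c_V(x)-c_V(x)|\le 1/3\quad\text{for all }V\subseteq\Sigma.$$
*Then $N_0\ge\sqrt n/6$. If also $\sum_u|a(x,u)|\le W$ for all $x$, where $W\ge1$, then $N_0=\Omega(n/\log 2W)$.*

When $m\ge N$ and $N$ is large, the uniform distribution on $\Sigma^N$ qualifies with $n=\lfloor N/2\rfloor$. The quantity $\max_x\sum_u|a(x,u)|$ is the worst-case amplification of a perturbation of the labels. A learner for which it is bounded can therefore extrapolate by only a constant factor.

**Remark 1.** The barrier also holds on the Boolean cube. Encode each symbol by $b$ bits, and reserve the all-ones block for the blank. A training point supported on the first $bN_0$ coordinates contains at most $N_0$ symbols, so the theorem applies unchanged.

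### 4.2 Reaching the Barrier for All Counter-Free Automata

**Theorem 2.** *For every $k$ there is a constant $C$ with the following property. For all $N\ge2$ and $0<\epsilon\le1/2$, there is a real noncommutative polynomial $P(X_1,\dots,X_N)$ with*
$$\deg P\le C\sqrt N\,(\log N)^C\log(1/\epsilon)$$
*such that*
$$\|P(A_1,\dots,A_N)-A_1A_2\cdots A_N\|\le\epsilon$$
*for all $k\times k$ transition matrices $A_1,\dots,A_N$ that generate an aperiodic monoid.*

Each word of $P$ selects a short string made of symbols of the test input. The learner predicts the corresponding linear combination of labels.

**Corollary 1.** *For every alphabet, $\Lambda_\epsilon(\mathcal{CF}_k,N)=\tilde O_k(\sqrt N\log(1/\epsilon))$. If $k\ge2$ and $m\ge N$, then $\Lambda(\mathcal{CF}_k,N)=\tilde\Theta_k(\sqrt N)$.*

Ordinary polynomial approximation does not directly give this result. Consider the carry automaton when every symbol either generates or kills a carry. Each label then depends on one symbol, so even the event that two given symbols both generate a carry is not a linear combination of labels.

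The proof has three steps.

1. We use a few positions of the input as a reference frame for testing the other symbols. These tests need not commute if the frame is wrong. Lemma 3 shows how to substitute noncommuting tests into any bounded polynomial at only polynomial cost in norm. This yields an approximation on all irreducible representations at once.
2. A telescoping identity removes the error outside the irreducible blocks.
3. The resulting polynomial has small width. The next lemma, a standard consequence of Shirshov's combinatorics of words, converts small width into small degree.

**Lemma 2.** *For every $k$ there is a constant $C_k$ such that every noncommutative polynomial of width $\ell$ agrees, on all tuples of $k\times k$ transition matrices, with one of degree at most $C_k\ell$ in the same variables.*

**Remark 2.** Applied to single words, Lemma 2 gives a linear learner of scale $C_km$ that is exact on all $k$-state automata at every length. So the alphabet must grow in any lower bound that grows with $N$ for fixed $k$.

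### 4.3 Classification of Finite-State Tasks

Let $S_p$ be the set of transition matrices of words of length $p$ in the minimal automaton of $L$. Under multiplication of sets, $S_1$ has a unique idempotent power $S=S_p=S_{2p}$. This is the *stable semigroup* of $L$. It is *locally trivial* if $eSe=\{e\}$ for every idempotent $e\in S$, which implies that it is aperiodic.

**Theorem 3.** *Fix a regular language $L$ with stable semigroup $S$, and let $m\ge N$. As $N\to\infty$,*
$$\Lambda(\mathcal C_L,N)=\begin{cases}O(1)&\text{if $S$ is locally trivial},\\ \tilde\Theta(\sqrt N)&\text{if $S$ is aperiodic but not locally trivial},\\ \Theta(N)&\text{if $S$ is not aperiodic}.\end{cases}$$
*The lower bound in the second case is $\Omega(\sqrt N)$. For parity, $\Lambda(\mathcal C_L,N)=N$.*

For addition we can remove the logarithms and the assumption on the alphabet. Let $\Sigma$ consist of the ordered pairs of $B$ digit names, and read strings starting from the least significant position. The class $\mathcal{ADD}_B$ has one concept for each bijection from names to $\{0,\dots,B-1\}$. Its label is the final carry.

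**Theorem 4.** *For $B\ge4$ and $N\ge1$,*
$$\Omega\bigl(\sqrt{\min(N,B)}\bigr)\le\Lambda(\mathcal{ADD}_B,N)\le4\sqrt{\min(N,B+1)}.$$

The learner averages the labels of all subsequences of each short length, and then takes an explicit linear combination of these averages. The same combination handles the keyword task from scale $4\sqrt N$, since that task is the carry automaton with no symbol that kills a carry.

## 5. Further Implications

### 5.1 Chain-of-Thought for Length Generalization

Chen et al. (2025a) interpret chain-of-thought as attaching an intermediate state to each latent coordinate. Theorem 3 quantifies the benefit.

Suppose the intermediate state is the state of the automaton, as in the scratchpads of Liu et al. (2023). The next state then depends only on the current state and symbol. Let $\mathcal B$ consist of the indicators of these pairs. Every reachable state is reached within $k-1$ steps, so every pair that can occur appears at scale $k$. Any interpolator in this span is therefore correct at all scales.

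For a $k$-state task, chain-of-thought thus reduces the training scale from $\tilde\Theta(\sqrt N)$ or $\Theta(N)$ to at most $k$. No redesign of $\mathcal B$ alone achieves this.

### 5.2 Position Embeddings for Length Generalization

When a network is linearized at initialization, its position embedding only changes a fixed feature map. This includes content-dependent embeddings such as RPE-Square. Our lower bounds therefore hold for every embedding in that regime. A model that beats them must depend nonlinearly on its training labels, for example by learning the roles of the symbols and then composing them.

## 6. Conclusion and Discussion

Designing the linearly independent set can increase the usable scale nearly quadratically on every counter-free task, and one design serves all such tasks with a given number of states. Over large alphabets it can do no better, unless the task is locally trivial. When the stable semigroup contains a nontrivial group, it gains at most a constant factor.

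The results have limits. Theorem 2 has very large constants and gives no bound on running time. The lower bounds concern real-valued prediction error, and do not exclude correct classification with a vanishing margin. They also do not cover feature learning. We leave open the best dependence on $k$, and the exact training scale of general counter-free tasks when $m<N$.

## References

- Aaronson, S., Grier, D., and Schaeffer, L. A quantum query complexity trichotomy for regular languages. *FOCS*, 2019. arXiv:1812.04219.
- Abbe, E., Bengio, S., Lotfi, A., and Rizk, K. Generalization on the unseen, logic reasoning and degree curriculum. *ICML*, 2023.
- Amitsur, S. A. and Levitzki, J. Minimal identities for algebras. *Proc. AMS*, 1950.
- Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- Belov, A. and Kharitonov, M. Subexponential estimations in Shirshov's height theorem. *Sbornik: Mathematics*, 2012. arXiv:1101.4909.
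- Chen, Y., Yang, L., Liang, Y., and Lin, Z. Low-dimension-to-high-dimension generalization and its implications for length generalization. *ICML*, 2025a. arXiv:2410.08898.
- Chen, Y., Liang, Y., and Lin, Z. On the limitations and capabilities of position embeddings for length generalization. arXiv:2510.04130, 2025b.
- Chen, T., Ma, T., and Li, Z. Non-asymptotic length generalization. arXiv:2506.03085, 2025c.
- Huang, X. et al. A formal framework for understanding length generalization in Transformers. *ICLR*, 2025.
- Huang, X. and Viola, E. Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory*, 2022.
- Lee, T. and Santha, M. The quantum query complexity of the semigroup product problem. arXiv:2609.39974, 2026.
- Linial, N. and Nisan, N. Approximate inclusion–exclusion. *Combinatorica*, 1990.
- Liu, B., Ash, J. T., Goel, S., Krishnamurthy, A., and Zhang, C. Transformers learn shortcuts to automata. *ICLR*, 2023.
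- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Moore, E. F. Gedanken-experiments on sequential machines. *Automata Studies*, 1956.
- Newman, D. J. and Rivlin, T. J. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Paturi, R. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.
- Sachdeva, S. and Vishnoi, N. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- Servedio, R., Tan, L.-Y., and Thaler, J. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- Sherstov, A. Approximate inclusion–exclusion for arbitrary symmetric functions. *Comput. Complexity*, 2009.
- Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., and Lin, A. W. Length generalization bounds for Transformers. arXiv:2603.02238, 2026.

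## A. Background on Polynomials and Monoids

**Fact 1 (Aaronson et al., 2019; Beals et al., 2001).** Let $S$ be a finite aperiodic monoid. There is a constant $C$ such that the following holds for all $s\in S$, $N\ge2$, $n\le N$ and $0<\delta\le1/2$. Some function $S^n\to[0,1]$ is within $\delta$ of $\mathbf 1[s_1\cdots s_n=s]$ everywhere, and is a sum of functions that each depend on at most $C\sqrt N(\log N)^C\log(1/\delta)$ coordinates.

This function is the acceptance probability of the quantum algorithm for star-free languages, amplified by majority vote.

**Fact 2 (Nisan and Szegedy, 1994; Paturi, 1992; Minsky and Papert, 1969).** Suppose a real polynomial approximates a Boolean function within $1/3$ on $\{0,1\}^n$.

- For OR, its degree is $\Omega(\sqrt n)$.
- For a symmetric function that differs at Hamming weights $t$ and $t+1$, with $t=n/2+O(1)$, its degree is $\Omega(n)$.
- For parity, its degree is at least $n$.

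**Fact 3.** A real polynomial $q$ of degree $d$ satisfies Markov's inequality $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$. For $0<\delta<1$, the monomial $t^j$ is approximated within $\delta$ on $[-1,1]$ by a polynomial of degree at most $\lceil\sqrt{2j\ln(2/\delta)}\rceil$ (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014).

**Fact 4 (Belov and Kharitonov, 2012, Theorem 1.15 of the arXiv version).** For $d\ge n$ there is a constant $C(n,d)$ such that every word of length at least $C(n,d)\ell$ over $\ell$ ordered letters has one of two properties.

- It contains a factor $u^d$ with $u$ nonempty.
- It factors as $vu_1\cdots u_n$, where every nonidentity permutation of the $u_i$ gives a lexicographically smaller word.

**Fact 5.** The algebra $M_k(\mathbb C)$ has the following classical properties.

- It satisfies $\sum_\pi\operatorname{sgn}(\pi)Y_{\pi(1)}\cdots Y_{\pi(2k)}=0$, summed over permutations of $[2k]$ (Amitsur and Levitzki, 1950).
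- A unital subalgebra that acts irreducibly on $\mathbb C^k$ is the whole algebra (Burnside).
- Every algebra automorphism is a conjugation (Skolem–Noether).

## B. Proofs

### B.1 Proof for Lemma 1

Let $\mathcal K$ be the space of coefficient vectors whose function vanishes on $\mathcal X_{N_0}$. Write $\theta^{(\ell)}$ for the coefficients of degree $\ell$, and let $\mathcal K_\ell$ consist of the vectors in $\mathcal K$ that vanish above degree $\ell$.

The coefficient vector $\theta$ of a min-degree interpolator satisfies
$$\langle\theta^{(\ell)},v^{(\ell)}\rangle=0\quad\text{for all $\ell$ and all }v\in\mathcal K_\ell.$$
Otherwise a small step along $v$ or $-v$ would lower its profile. These equations define a subspace $\mathcal U$ that does not depend on the labels.

We have $\mathcal U\cap\mathcal K=0$, because the top nonzero block of a vector in the intersection would be orthogonal to itself. So the linear map from $\mathcal U$ to training labels is injective. A linear left inverse recovers $\theta$ from the labels.

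For the converse, define $b_u$ to be the indicator of $u$ on $\mathcal X_{N_0}$, and to equal $a(\cdot,u)$ elsewhere. These functions are linearly independent, and $\sum_u c(u)b_u$ is the only interpolator in their span. ∎

### B.2 Proof for Theorem 1

Omit each symbol from $V$ independently with probability $t\in[0,1]$. If a string $u$ has $\nu(u)$ distinct symbols, then $\mathbb E_Vc_V(u)=1-t^{\nu(u)}$. Hence
$$q(t):=\mathbb E_V\mathbb E_x\,\hat c_V(x)=\text{const}-\sum_{u\in\mathcal X_{N_0}}\mathbb E_x[a(x,u)]\,t^{\nu(u)}$$
is a polynomial of degree at most $N_0$.

By assumption, $q(t)$ is within $1/3$ of $1-\mathbb E_xt^{\nu(x)}$. Therefore $|q|\le4/3$ on $[0,1]$, and
$$q(1-3/n)-q(1)\ge\left(\tfrac23-e^{-3}-0.01\right)-\tfrac13>\tfrac14.$$
The mean value theorem and Markov's inequality give $n/12\le\frac83N_0^2$. Thus $N_0\ge\sqrt n/6$.

For the second claim, replace each monomial by its approximation from Fact 3 with $\delta=1/(20W)$. The new polynomial is within $1/20$ of $q$ and has degree $O(\sqrt{N_0\log2W})$. It is bounded by $2$ on $[0,1]$ and changes by more than $0.15$ on $[1-3/n,1]$. Markov's inequality now gives $n=O(N_0\log2W)$. ∎

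### B.3 Proof for Lemma 2

It suffices to treat one word with at most $\ell$ distinct variables. Apply Fact 4 with $n=2k$ and $d=2k+k!$, and suppose the word has length at least $C(n,d)\ell$.

If it contains $u^d$, replace that factor by $u^{2k}$. This is valid because every map on $k$ points satisfies $A^{k+k!}=A^k$. Otherwise, the Amitsur–Levitzki identity writes the word as an integer combination of lexicographically smaller words of the same length.

Neither step introduces variables. Each step descends in the order that compares lengths first and breaks ties lexicographically. So the process terminates, with all words shorter than $C(n,d)\ell$. ∎

### B.4 Proof for Theorem 2

We work over $\mathbb C$ and take real parts at the end. In this subsection $C$ denotes constants that depend only on $k$. They may change from line to line. Since $N\ge2$, constant factors can be absorbed into $N^C$.

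#### Substituting noncommuting matrices into a bounded polynomial

**Lemma 3.** *Let $\mathcal Z$ be a finite set of square matrices of size at most $k$. Let $g:\{0,1\}^n\to\mathbb C$ have multilinear degree $D$. There is a noncommutative polynomial $g^\sharp(Z_1,\dots,Z_n)$ of width at most $D$ such that:*

1. *$g^\sharp(b_1I,\dots,b_nI)=g(b)I$ for every $b\in\{0,1\}^n$.*
2. *If $Z_1,\dots,Z_n\in\mathcal Z$ have a common size, then $\|g^\sharp(Z)\|\le C_{\mathcal Z}(n+1)^k\max_b|g(b)|$, where $C_{\mathcal Z}$ depends only on $\mathcal Z$ and $k$.*

*Proof.* For an idempotent matrix $E$, let $E*Z$ be the spectral projection of $EZE$ onto its generalized eigenspace for the eigenvalue $1$. It is zero if $1$ is not an eigenvalue. It is a polynomial in $EZE$ without constant term, so
$$E(E*Z)=(E*Z)E=E*Z.$$
Thus $E-E*Z$ is idempotent. Comparing traces, either $E*Z=E$ or $E*Z$ has smaller rank than $E$.

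A sequence of these operations starting from $I$ therefore changes the matrix at most $k$ times. In particular, only finitely many idempotents can be reached using matrices from $\mathcal Z$.

Choose a univariate polynomial $\varphi$ with $\varphi\equiv1\pmod{(t-1)^k}$ and $\varphi\equiv0\pmod{(t-\lambda)^k}$. Here $\lambda$ ranges over $0$ and all eigenvalues other than $1$ of the matrices $EZE$, for reachable $E$ and $Z\in\mathcal Z$. Then $\varphi(EZE)=E*Z$ for all these pairs.

For $T\subseteq[n]$, define noncommutative polynomials by
$$\mu_\varnothing=1,\qquad \mu_T=\varphi\bigl(\mu_{T\setminus\{t\}}\,Z_t\,\mu_{T\setminus\{t\}}\bigr)\quad\text{where }t=\max T.$$
Write $g(b)=\sum_T\hat g(T)\prod_{t\in T}b_t$ and set $g^\sharp=\sum_T\hat g(T)\mu_T$. The polynomial $\mu_T$ involves only variables indexed by $T$, which gives the width bound. Property 1 follows from $\varphi(0)=0$ and $\varphi(1)=1$.

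For property 2, fix $Z_1,\dots,Z_n$ and evaluate all $\mu_T$ there. Let
$$U(T)=\{t\in T:\mu_{T\cap[t]}\ne\mu_{T\cap[t-1]}\}.$$
Then $|U(T)|\le k$. Induction on $t$ gives $\mu_{T\cap[t]}=\mu_{U(T)\cap[t]}$, and in particular $\mu_T=\mu_{U(T)}$.

For a set $U$ that occurs as some $U(T)$, put
$$Y_U=\{t\notin U:\mu_{U\cap[t-1]}*Z_t=\mu_{U\cap[t-1]}\}.$$
The same induction shows that $U(T)=U$ exactly when $U\subseteq T\subseteq U\cup Y_U$. Grouping terms and applying inclusion–exclusion,
$$g^\sharp(Z)=\sum_U\mu_U\sum_{U\subseteq T\subseteq U\cup Y_U}\hat g(T)=\sum_U\mu_U\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,g(\mathbf 1_{U'\cup Y_U}).$$
There are at most $(n+1)^k$ sets $U$. Each inner sum on the right has at most $2^k$ terms, and each $\mu_U$ is one of the finitely many reachable idempotents. ∎

#### Irreducible tuples

For each aperiodic monoid $S$ of $k\times k$ transition matrices, fix a basis of $\mathbb C^k$ in which $S$ is block upper triangular with irreducible diagonal blocks. Let $\mathfrak M$ consist of all these monoids $S$ and their images in each diagonal block. This is a finite family of aperiodic matrix monoids, each with at most $K=k^k$ elements.

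A tuple of matrices is *admissible* if its entries lie in one member of $\mathfrak M$. Its *size* is the number $d$ of rows of its entries. It is *irreducible* if it generates $M_d(\mathbb C)$ as a unital algebra. Conjugacy of tuples means simultaneous conjugacy. Evaluation of a noncommutative polynomial commutes with conjugation.

**Lemma 4.** *Let $F$ be an irreducible admissible $r$-tuple of size $d$, and let $Y\in M_d(\mathbb C)$. Some noncommutative polynomial takes the value $Y$ at $F$ and vanishes at every admissible $r$-tuple of size at most $d$ that is not conjugate to $F$.*

*Proof.* Let $F'$ be one of the finitely many tuples at which we require vanishing. Take the polynomials that vanish at $F'$ and evaluate them at $F$. Their values form a two-sided ideal of the simple algebra $M_d(\mathbb C)$.

Suppose this ideal is zero. Then $F'\mapsto F$ extends to a homomorphism from the algebra generated by $F'$ onto $M_d(\mathbb C)$. Since $F'$ has size at most $d$, counting dimensions shows that this map is an automorphism of $M_d(\mathbb C)$. So $F'$ is conjugate to $F$, a contradiction.

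Hence some polynomial vanishes at $F'$ and equals $I$ at $F$. Multiply these polynomials over all $F'$, and multiply the result by any polynomial with value $Y$ at $F$. ∎

**Lemma 5.** *Let $w$ be a product of consecutive variables among $X_1,\dots,X_N$, and let $0<\delta\le1/2$. There is a noncommutative polynomial $Q(X_1,\dots,X_N)$ such that:*

1. *The width of $Q$ is at most $C\sqrt N(\log N)^C\log(1/\delta)$.*
2. *$\|Q(A)\|\le N^C$ for every admissible $N$-tuple $A$.*
3. *$\|Q(A)-w(A)\|\le N^C\delta$ for every irreducible admissible $N$-tuple $A$.*

The constants do not depend on $\delta$, and $Q$ may use variables that do not occur in $w$.

*Proof.* We construct $Q_0=0,Q_1,\dots,Q_k$. Each $Q_d$ will satisfy properties 1 and 2, and property 3 for tuples of size at most $d$. Then $Q=Q_k$ proves the lemma. Assume $Q_{d-1}$ is given.

*Frames.* A *frame* is a nonempty irreducible admissible tuple $F=(F_1,\dots,F_r)$ of size $d$ with distinct entries. Since $r\le K$, there are finitely many frames. Choose one representative of each conjugacy class, and for each frame fix a matrix that conjugates its representative to it.

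For each representative $F$, Lemma 4 provides two kinds of polynomials:

- $e^F_{uv}(Y_1,\dots,Y_r)$, for $u,v\in[d]$, whose value at $F$ is the matrix unit $E_{uv}$;
- $z^F_s(Y_1,\dots,Y_r,X)$, for $s\in[r]$, whose value at $(F,F_s)$ is $I$.

Each vanishes on the admissible tuples of size at most $d$ that are not conjugate to the indicated tuple. The values of all these polynomials on all admissible tuples form a finite set $\mathcal Z$ that depends only on $k$ and $d$.

*Functions on the Boolean cube.* Fix a representative $F$ with $r$ entries, and positions $J=(j_1<\dots<j_r)$ in $[N]$. For $b\in\{0,1\}^{N\times r}$, define an $N$-tuple $F[b]$ as follows. Its entry at position $t$ is $F_s$ for the least $s$ with $b_{t,s}=1$, or $F_1$ if there is no such $s$. This tuple is admissible for every $b$, and each entry depends on at most $K$ bits. Also define
$$\chi_J(b)=\prod_{t=1}^N\mathbf 1\bigl[b_{t,s}=1\text{ for some $s$ with }j_s\le t\bigr].$$

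Apply Fact 1 to a member of $\mathfrak M$ containing $F$, and sum its elements weighted by their approximate indicators. This gives a matrix-valued function $G_F$ with
$$\|G_F(b)-w(F[b])\|\le C\delta\quad\text{for all }b.$$
Applied to the multiplicative monoid $\{0,1\}$, Fact 1 also gives $\tilde\chi_J$, with values in $[0,1]$, that is within $\delta$ of $\chi_J$. Put
$$H^{F,J}(b)=\tilde\chi_J(b)\,\bigl(G_F(b)-Q_{d-1}(F[b])\bigr).$$

By property 2 for $Q_{d-1}$, each entry $H^{F,J}_{uv}$ is bounded by $N^C$ on the entire cube. A word with $\ell$ distinct variables, evaluated at $F[b]$, depends on at most $K\ell$ bits. So Fact 1 and property 1 for $Q_{d-1}$ bound the multilinear degree of each entry by $C\sqrt N(\log N)^C\log(1/\delta)$.

*The correction.* Write $X_J=(X_{j_1},\dots,X_{j_r})$. Using Lemma 3 with the set $\mathcal Z$, define
$$Q_d=Q_{d-1}+\sum_{F}\sum_{J}\sum_{u,v\in[d]}e^F_{uv}(X_J)\cdot\bigl(H^{F,J}_{uv}\bigr)^\sharp\Bigl(\bigl(z^F_s(X_J,X_t)\bigr)_{t\in[N],\,s\in[r]}\Bigr).\tag{1}$$
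Each new summand has width at most $K+\deg H^{F,J}_{uv}$, which proves property 1. There are at most $CN^K$ summands, and Lemma 3 bounds each by $N^C$ on every admissible tuple. This proves property 2.

*Accuracy.* If an admissible tuple $A$ has size less than $d$, every $e^F_{uv}(A_J)$ vanishes. Then $Q_d(A)=Q_{d-1}(A)$, and property 3 is inherited.

Now let $A$ be irreducible and admissible of size $d$. A pair $(F,J)$ contributes to (1) only if $A_J=gFg^{-1}$, where we may take $g$ among the finitely many matrices fixed above. In that case
$$e^F_{uv}(A_J)=gE_{uv}g^{-1},\qquad z^F_s(A_J,A_t)=b_{t,s}I,\quad\text{where }b_{t,s}=\mathbf 1[A_t=A_{j_s}].$$
The second identity holds because $(A_J,A_t)$ is conjugate to $(F,F_s)$ exactly when $A_t=A_{j_s}$. By property 1 of Lemma 3, the pair contributes $gH^{F,J}(b)g^{-1}$.

Let $J^*$ list the positions at which the distinct entries of $A$ first occur. For a contributing pair, the entries of $A_J$ are distinct, so $\chi_J(b)=1$ exactly when $J=J^*$. Every pair with $J\ne J^*$ therefore has $\tilde\chi_J(b)\le\delta$. Together these pairs contribute at most $N^C\delta$ in norm.

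The tuple $A_{J^*}$ has the same set of entries as $A$, so it is a frame. It is conjugate to exactly one representative $F$. For this pair, $gF[b]g^{-1}=A$ and $\tilde\chi_{J^*}(b)\ge1-\delta$. Its contribution is thus within $N^C\delta$ of $w(A)-Q_{d-1}(A)$. Substituting into (1) proves property 3. ∎

#### From irreducible blocks to the whole product

For $0\le i<j\le N$, let $w_{ij}=X_{i+1}\cdots X_j$, and let $Q_{ij}$ be its polynomial from Lemma 5. Put $w_{jj}=Q_{jj}=1$, and define
$$R_{ij}=X_{i+1}Q_{i+1,j}-Q_{ij}\qquad(i<j).$$
Since $w_{0i}R_{ij}=w_{0,i+1}Q_{i+1,j}-w_{0i}Q_{ij}$, summing over $i$ gives the identity
$$w_{0j}=Q_{0j}+\sum_{0\le i<j}w_{0i}R_{ij}.$$
Applying it $k$ times yields $w_{0N}=P+E$, where
$$P=Q_{0N}+\sum_{t=1}^{k-1}\ \sum_{0\le i_1<\dots<i_t<N}Q_{0i_1}R_{i_1i_2}\cdots R_{i_tN},$$
$$E=\sum_{0\le i_1<\dots<i_k<N}w_{0i_1}R_{i_1i_2}\cdots R_{i_kN}.$$
Each term of $E$ has exactly $k$ factors $R$. The width of $P$ is at most $C\sqrt N(\log N)^C\log(1/\delta)$.

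Let $A=(A_1,\dots,A_N)$ be transition matrices that generate an aperiodic monoid $S$. Pass to the basis fixed for $S$, which changes norms by at most a factor $C$. By Burnside's theorem, each diagonal block of the whole $N$-tuple $A$ is an irreducible admissible tuple.

The matrix $R_{ij}(A)$ is block upper triangular and has norm at most $N^C$, by property 2 of Lemma 5. Since $X_{i+1}w_{i+1,j}-w_{ij}=0$, property 3 shows that its diagonal blocks have norm at most $N^C\delta$.

Split each $R_{ij}(A)$ into its block diagonal and strictly block upper triangular parts. There are at most $k$ blocks, so a product of $k$ strictly upper parts is zero. Every remaining term in the expansion of $E(A)$ contains a factor of norm at most $N^C\delta$. There are at most $(2N)^k$ such terms, and their other factors have norm at most $N^C$. Therefore
$$\|A_1\cdots A_N-P(A)\|\le N^C\delta.$$

Choose $\delta=\epsilon N^{-C}$ with this last constant. Then $\log(1/\delta)=O_k(\log N\cdot\log(1/\epsilon))$. The $A_i$ are real, so replacing the coefficients of $P$ by their real parts does not increase the error. Finally, Lemma 2 converts the width bound into the stated degree bound. ∎

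### B.5 Proof for Corollary 1

Strings of length at most one are training strings. For $x$ of length $2\le n\le N$, take the polynomial
$$P=\sum\lambda_{i_1\dots i_\ell}X_{i_1}\cdots X_{i_\ell}$$
from Theorem 2, with $n$ variables and error $\epsilon/\sqrt k$. Predict
$$\hat c(x)=\sum\lambda_{i_1\dots i_\ell}\,c(x_{i_1}\cdots x_{i_\ell})=e_1^\top P(A_{x_1},\dots,A_{x_n})f.$$
This uses labels of strings of length at most $\deg P$. The error is at most $\epsilon$, since $\|f\|\le\sqrt k$.

Every keyword concept belongs to $\mathcal{CF}_k$ for $k\ge2$. The lower bound follows from Theorem 1, with $\mathcal D$ concentrated on a string of $N$ distinct symbols. ∎

### B.6 Proof for Theorem 3

Fix $p$ with $S=S_p=S_{2p}$.

**Upper bounds.** Write the test string as $x=y_1\cdots y_nv$, with $|y_i|=p$ and $|v|<p$. For every role map $h$, each block $h(y_i)$ acts by an element of $S$.

Suppose $S$ is locally trivial. For idempotents $e,e'\in S$ and any $s\in S\cup\{I\}$,
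$$ese'=es(e'ee')=\bigl(e(se')e\bigr)e'=ee'.$$
A product of $\ell=|S|+1$ elements has two equal nonempty prefix products. Their common value $u$ satisfies $u=ue$, where $e$ is the idempotent power of the intervening factor. So the product has the form $ueu'$ with $u'\in S\cup\{I\}$.

Apply this to the first $\ell$ and the last $\ell$ blocks. The displayed identity shows that deleting all blocks between them leaves the label unchanged, for every $h$. Scale $(2\ell+1)p$ therefore suffices.

If $S$ is aperiodic, repeat the proof of Corollary 1 with the blocks $y_i$ as symbols, and append $v$ to every string used. This gives scale $\tilde O(\sqrt N)$. In the remaining case, scale $N$ trivially suffices.

**Lower bounds.** In each of the last two cases we choose distinct elements $s_0,s_1\in S$.

- Suppose $S$ is aperiodic but not locally trivial. Choose an idempotent $e$ and an element $t=ese\ne e$, and let $e'$ be the idempotent power of $t$. Then $ee'=e'e=e'$, and aperiodicity gives $e't=e'$. If $e'=e$, we would have $t=et=e't=e$. Hence $e'\ne e$. Take $s_0=e$ and $s_1=e'$.
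- Suppose $S$ is not aperiodic. It then contains a nontrivial group. Take $s_0$ to be its identity and $s_1$ to be another of its elements.

Let $w_0,w_1\in\Gamma^p$ represent $s_0,s_1$. By minimality of the automaton, there are words $\alpha,\beta$ such that exactly one of $\alpha w_0\beta$ and $\alpha w_1\beta$ is in $L$. Put $n=\lfloor(N-|\alpha\beta|)/p\rfloor$ and
$$\psi(z)=\mathbf 1[\alpha w_{z_1}\cdots w_{z_n}\beta\in L],\qquad z\in\{0,1\}^n.$$
In the first case, $\psi$ is OR or its negation. In the second, it is a nonconstant periodic function of the Hamming weight, with period at most $|S|$. It then changes value at a weight $n/2+O(1)$.

Take a string $x^*$ of $|\alpha\beta|+np\le N$ distinct symbols. Let $h_z$ map $x^*$ symbol by symbol to $\alpha w_{z_1}\cdots w_{z_n}\beta$, and give all other symbols a fixed role. Let $c_z$ be the resulting concept, so that $c_z(x^*)=\psi(z)$.

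The role of each symbol depends on at most one bit of $z$. Every training label therefore depends on at most $N_0$ bits. It follows that $\hat c_z(x^*)$ is a polynomial in $z$ of degree at most $N_0$ that approximates $\psi$ within $1/3$. Fact 2 gives $N_0=\Omega(\sqrt N)$ in the first case and $N_0=\Omega(N)$ in the second.

For parity, take $p=1$ and empty $\alpha,\beta$. Then $\psi$ is parity on $N$ bits, so $N_0\ge N$. ∎

### B.7 Proof for Theorem 4

A pair of digits *kills*, *propagates* or *generates* a carry when its sum is below, equal to or above $B-1$, respectively. The label is $1$ exactly when the last nonpropagating pair exists and generates.

**Upper bound.** Keep only the last occurrence of each pair in the test string. Then keep only the last $B+1$ of the remaining pairs. Exactly $B$ distinct pairs propagate, so neither step changes the label under any naming of the digits. We may thus assume that the string has length $1\le n\le\min(N,B+1)$. If $n\le16$, then $n\le4\sqrt n$ and its label is available. Assume $n>16$.

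Number its nonpropagating positions $1,\dots,r$, starting from the end. Let $g_t$ indicate that the $t$-th one generates. The label is $g_1$, or $0$ if $r=0$.

Let $\bar y_s$ be the average label over all $\binom ns$ subsequences of length $s$. A random such subsequence avoids $t$ specified positions with probability
$$\phi_s(t)=\binom{n-t}{s}\Big/\binom ns,$$
which is a polynomial in $t$ of degree exactly $s$. Conditioning on the last nonpropagating position that is retained gives
$$\bar y_s=\sum_{t=1}^rg_t\bigl(\phi_s(t-1)-\phi_s(t)\bigr).$$

Let $d=\lceil2\sqrt n\rceil$, and define the Jackson kernel
$$q(t)=\left(\frac{\sin d\theta}{d\sin\theta}\right)^4,\qquad\text{where }\sin^2\theta=t/n.$$
This is a polynomial in $t$ of degree $D=2(d-1)\le4\sqrt n<n$. It satisfies $q(0)=1$ and $0\le q(t)\le1/(16t^2)$ for $1\le t\le n$.

Expand $q=\sum_{s\le D}\lambda_s\phi_s$ and predict
$$\hat c=\sum_{s\le D}\lambda_s\bar y_s=\sum_{t=1}^rg_t\bigl(q(t-1)-q(t)\bigr).$$
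The coefficients $\lambda_s$ depend only on $n$. The error is at most
$$2\sum_{t=1}^nq(t)\le\frac{\pi^2}{48}<\frac13.$$

**Lower bound.** Put $n=\min(N,\lfloor B/4\rfloor)$, and choose distinct digit names $\alpha_i,\alpha_i',\beta_i$ for $i\in[n]$. For $z\in\{0,1\}^n$, give them the values
$$\alpha_i\mapsto2i-2+z_i,\qquad \alpha_i'\mapsto2i-1-z_i,\qquad\beta_i\mapsto B+1-2i.$$
These values are distinct, and the set of values used does not depend on $z$. Complete the assignment to a bijection in a fixed way.

The pair $(\alpha_i,\beta_i)$ has sum $B-1+z_i$. Hence the string $(\alpha_1,\beta_1)\cdots(\alpha_n,\beta_n)$ has label $\mathrm{OR}(z)$. Each digit value depends on at most one bit of $z$, so each training label depends on at most $2N_0$ bits. The prediction on this string is therefore a polynomial of degree at most $2N_0$ that approximates OR. Fact 2 gives $N_0=\Omega(\sqrt n)$. ∎
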